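\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\B{\mathbb{B}}
\def\cL{\mathcal{L}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\pen{\operatorname{pen}}
\def\crit{\operatorname{crit}}
\def\Var{\operatorname{Var}}

\title{Wasserstein Generative Learning of\\ Conditional Distributions without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional generator is trained by matching joint distributions, but it is used through its conditional distributions. Known convergence rates for the latter restrict the way the target varies with the predictor, and for a fixed predictor some such restriction is necessary. We show that none is needed for a predictor in general position. Let the data have intrinsic dimension $s$, and let the predictor be a Lipschitz map into $\R^d$ plus a small random linear map. Then the conditional distribution can be learned in Wasserstein distance at the rate $n^{-1/s}$ whenever $d<s-2$ or $d>s+1$. Between these thresholds the rate is slower, and at $d=s$ uniform consistency is impossible. For linear predictors we determine the exact minimax order in every case, including logarithmic factors and distributions whose local dimension varies. A single sampler attains all the rates without knowing the dimension, and the constants are free of the ambient dimension.
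\end{abstract}

\noindent\textbf{Keywords:} Conditional distribution; Generative learning; Intrinsic dimension; Minimax rates; Random projections.

\section{Introduction}

Sampling from the conditional distribution of a response $Y\in\R^q$ given a predictor $X\in\R^d$ is a basic task in prediction and in image reconstruction. \citet{liu} proposed to learn a generator $G$ by making the law of $(X,G(\eta,X))$ close to that of $(X,Y)$ in Wasserstein distance. Their analysis aims at guarantees that involve only the dimension of the data. Their Corollary 3.3 states that the conditional distribution is recovered at the rate $n^{-1/(d+q)}$ with no smoothness condition. Their Theorem 3.4 replaces $d+q$ by the Minkowski dimension of the support in the bound for the joint distribution. In this paper we ask when conditional distributions can in fact be learned from dimension alone, and how fast.

The statement cannot hold for every distribution. \citet{chem} pointed out that the inequality between joint and conditional distances on which it rests goes in the opposite direction. The usual argument for slow rates in regression \citep[Chapter 3]{gyorfi} shows that no other estimator can do better. Let $X$ be uniform on a cube, and cut the cube into $2n$ equal slabs. In each slab toss a fair coin to decide whether $Y$ has law $\nu_0$ or $\nu_1$. Half of the slabs contain no observation, so every estimator has expected error at least $W_1(\nu_0,\nu_1)/4$. This happens even for joint densities that are bounded above and below, and also for the bounded Lipschitz metric.

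The existing minimax theory therefore imposes regularity in the predictor. \citet{li} assume smoothness in total variation, and \citet{benezet} assume Lipschitz continuity in $W_1$. \citet{tang} treat smooth densities on manifolds that move smoothly with the predictor. \citet{park} obtain sharp rates for conditional laws that are H\"older in $W_1$. In the Lipschitz case with $q\ge3$ their rate is $n^{-1/(d+q)}$.

We show that the bad examples depend on an exact alignment between the distribution and the predictor. Let $Z\in\R^D$ be the complete data vector, and let
\[
X=F(Z)+\sigma AZ\in\R^d,
\]
where $F$ is Lipschitz, $\sigma>0$ may be small, and $A$ is a Gaussian matrix that is drawn once. There is no observation noise. Suppose only that balls of radius $r$ centered on the support of $Z$ have probability of order $r^s$. The law of $Z$ given $X$ can then be learned at the rates in Table \ref{tab}, and for linear $F$ none of them can be improved.

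\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
Dimension of the predictor & Minimax conditional $W_1$ error\\
\midrule
$d<s-2$ & $n^{-1/s}$\\
$d=s-2$ & $n^{-1/s}\log n$\\
$s-2<d<s$ & $n^{-(s-d)/(2s)}$\\
$d=s$ & $1$\\
$s<d<s+1$ & $n^{-(d-s)/s}$\\
$d=s+1$ & $n^{-1/s}\log n$\\
$d>s+1$ & $n^{-1/s}$\\
\bottomrule
\end{tabular}
\caption{Rates, up to constant factors, for data of intrinsic dimension $s$.}
\label{tab}
\end{table}

Our approach draws on the theory of generic projections. A measure of dimension greater than $d$ has absolutely continuous projections onto almost all $d$-planes \citep{marstrand,mattila}. Fourier arguments going back to \citet{kaufman} give Sobolev regularity of the projected density \citep{peres}. Lemma \ref{local} below is a localized and dimension-free form of that energy estimate. We combine it with the multiscale bound for $W_1$ of \citet{dudley} and \citet{weed}. When the dimension is less than $d$, generic linear perturbations are a standard tool in embedding theory \citep{sauer,hunt}. \citet{schroer} conjectured that self-intersections at resolution $h$ affect a mass of order $h^{d-s}$, and \citet{bgs} proved the upper bound with an arbitrarily small loss in the exponent. That mechanism underlies the last three rows of the table. \citet{jalal} study posterior sampling from Gaussian measurements that are numerous enough to identify the signal. These works do not give minimax rates for learning a conditional distribution from a sample, and to our knowledge the rates obtained here are new.

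The result has three main consequences. First, for $s>2$ the rate $n^{-1/s}$ is that of the empirical measure of $Z$ itself. Outside the window $s-2\le d\le s+1$, conditioning therefore costs nothing. Second, the difficulty is not monotone in the number of observed features. It peaks when that number equals the intrinsic dimension. Third, the conditional rate stated by \citet{liu} is attainable for bounded densities and generic predictors when $q\ge3$, by adding noise to the predictor in their objective function.

Section \ref{method} describes the sampler. Section \ref{analysis} states the upper and lower bounds. Section \ref{impl} treats generators that solve the matching problem only approximately, and Section \ref{disc} contains concluding remarks. The proofs are in the appendices.

\section{Method}\label{method}

\subsection{The conditional sampling problem}

Let $|\cdot|$ be the Euclidean norm and $\B$ the closed unit ball of $\R^D$. Let $Z$ have law $\mu$ with support $S\subseteq\B$, and let $X=T(Z)\in\R^d$. We observe independent copies $(X_i,Z_i)$, $i=1,\ldots,n$, where $n\ge2$. Write $P$ for the law of $(X,Z)$, $P_n$ for its empirical version, $P_X$ for the law of $X$, and $\mu_x$ for the conditional law of $Z$ given $X=x$.

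A generator $G(\eta,x)$ with independent noise $\eta$ defines a Markov kernel $\kappa$, where $\kappa_x$ is the law of $G(\eta,x)$. By the noise-outsourcing lemma every kernel arises in this way. We measure its error by
\[
\cL(\kappa)=\int W_1(\kappa_x,\mu_x)\,P_X(dx).
\]
If the response $Y$ is a $1$-Lipschitz function of $Z$, such as a block of coordinates, then $\cL$ also bounds the error for the law of $Y$ given $X$.

\subsection{Joint matching with a jittered predictor}

Let $\phi_h$ be the $N(0,h^2I_d)$ density. Convolutions of measures on $\R^d\times\B$ are always taken in the first variable. Draw $(\tilde X,\tilde Z)$ from $\hat P_h=P_n*\phi_h$. That is, pick an observation at random and add Gaussian noise to its predictor. For a generator $G$ with values in $\B$, consider
\begin{equation}\label{obj}
\delta_h(G)=\sup_{\operatorname{Lip}(f)\le1}\big\{\E f(\tilde X,G(\eta,\tilde X))-\E f(\tilde X,\tilde Z)\big\},
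\end{equation}
where the expectations are conditional on the data. This is the objective of \citet{liu} with a jittered predictor and fresh generator noise. Jittering has been used to train conditional GANs by \citet{ding}.

The minimum of \eqref{obj} is zero. It is attained exactly when, for almost every $x$, the law of $G(\eta,x)$ is the classical kernel-weighted empirical measure
\begin{equation}\label{kern}
\hat\kappa_{h,x}=\frac{\sum_i\phi_h(x-X_i)\,\delta_{Z_i}}{\sum_i\phi_h(x-X_i)} .
\end{equation}
For $h=0$ we set $\hat\kappa_{0,x}=\delta_{Z_i}$, where $i$ is the first index minimizing $|x-X_i|$. Apart from ties, this is the limit of \eqref{kern} as $h\to0$.

\subsection{Choice of the jitter}

Let $\cF$ be the class of Borel functions $f:\R^d\times\B\to[-2,2]$ such that $f(x,\cdot)$ is $1$-Lipschitz for every $x$. No continuity in $x$ is required. For a finite signed measure $\Lambda$ put
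\[
\|\Lambda\|=\sup_{f\in\cF}\int f\,d\Lambda .
\]
Let $P_n^e=n^{-1}\sum_ie_i\delta_{(X_i,Z_i)}$, with independent random signs $e_i$. For $h$ in the grid $\cH=\{2^{-j}:n^{-1/d}\le2^{-j}\le1\}$, define
\begin{align*}
\pen(h)&=2\|P_n^e*\phi_h\|+12\sqrt{(\log n)/n},\\
\crit(h)&=\pen(h)+\max_{h'\in\cH}\big(\|\hat P_{h'}*\phi_h-\hat P_{h'}\|-2\pen(h')\big)_+ .
\end{align*}
This is a version of the rule of \citet{gl}. If every $Z_i$ has another observation within distance $n^{-1/d}$, set $\hat h=0$. Otherwise let $\hat h$ minimize $\crit$. The proposed sampler is $\hat\kappa=\hat\kappa_{\hat h}$. It requires no knowledge of $T$ or of the dimension of $\mu$.

\section{Non-asymptotic error analysis}\label{analysis}

We use two assumptions.

\begin{assumption}\label{dim}
For some $0<t\le s$ and $K\ge1$,
\[
K^{-1}r^s\le\mu(B(z,r))\le Kr^t\qquad\text{for all }z\in S,\ 0<r\le1 .
\]
The class of such laws is denoted by $\cM(t,s,K)$.
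\end{assumption}

\begin{assumption}\label{gen}
$T(z)=F(z)+\sigma Az$, where $F:\B\to\R^d$ is $L$-Lipschitz, $0<\sigma\le1$, and $A$ is a $d\times D$ matrix of independent $N(0,1)$ variables, independent of the $Z_i$.
\end{assumption}

Assumption \ref{dim} says that the local dimension lies between $t$ and $s$. It holds with $t=s$ for any measurable density bounded above and below on a compact Lipschitz manifold, and for the uniform measures on the standard Cantor sets. Finite mixtures of such laws satisfy it with $t\le s$. It places no continuity requirement on any density.

In Assumption \ref{gen}, the case $F=0$ is noiseless compressed sensing. Only the row space of $A$ matters for conditioning, so for $d\le D$ this is equivalent to observing $d$ coordinates in a uniformly random orthonormal basis. If $Z=(X^\circ,Y)$ and $F(Z)=X^\circ$, we have the usual regression problem with a slightly tilted predictor. The target is always the conditional law given $T(Z)$. Expectations are taken over both $A$ and the sample, and $\mu$ does not depend on $A$.

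\subsection{Non-asymptotic error bound}

Define
\begin{equation}\label{rate}
\eps_n=\begin{cases}
\big(n^{1-d/t}\big)^{-1/\max(s-d,\,2)}\,(\log n)^{\1\{s=d+2\}}, & d<t,\\[3pt]
1, & t\le d\le s,\\[3pt]
\big(n^{d/s-1}\big)^{-1/\max(d-t,\,1)}\,(\log n)^{\1\{t=d-1\}}, & d>s .
\end{cases}
\end{equation}
For $t=s$ these are the entries of Table \ref{tab}.

\begin{theorem}\label{upper}
Under Assumptions \ref{dim} and \ref{gen},
\[
\E\,\cL(\hat\kappa)\le C\sigma^{-\max(t/2,\,d)}\,\eps_n ,
\]
where $C$ depends only on $(d,t,s,K,L)$. When $d<t$, the lower bound in Assumption \ref{dim} may be replaced by the condition that $S$ is covered by $Kr^{-s}$ balls of radius $r$ for every $0<r\le1$.
\end{theorem}

The constant does not involve $D$. The dependence on $\sigma$ is polynomial, so a perturbation of size $n^{-c}$ with small $c$ still gives a polynomial rate when $d\notin[t,s]$. The covering condition is the quantitative form of the Minkowski dimension assumption of \citet{liu}. Taking $t=s=D$ in it gives the following.

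\begin{corollary}
Let $D=d+q$ with $q\ge3$, and let $\mu$ have a density bounded by $b$. Under Assumption \ref{gen}, $\E\,\cL(\hat\kappa)\le Cn^{-1/(d+q)}$, where $C$ depends only on $(d,q,b,L,\sigma)$.
\end{corollary}

Thus an arbitrary bounded density, seen through a generic predictor, is learned at the minimax rate for Lipschitz conditional laws.

\subsection{Optimality of the bound}

\begin{theorem}\label{lower}
Let Assumption \ref{gen} hold with $F$ linear. For all $0<t\le s$ there is $K_0=K_0(d,t,s)$ such that, for $K\ge K_0$ and $D\ge d+\lceil2s\rceil$,
\[
\inf_{\tilde\kappa}\ \sup_{\mu\in\cM(t,s,K)}\E\,\cL(\tilde\kappa)\ge c\,\eps_n .
\]
The infimum is over all estimators, which may use $F$, $\sigma$ and $A$. The constant $c>0$ depends only on $(d,t,s,L,\sigma)$.
\end{theorem}

The minimax risk therefore has exact order $\eps_n$, and it tends to zero if and only if $d\notin[t,s]$.

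\subsection{Regularity of generic conditional distributions}

The case $d<t$ of Theorem \ref{upper} rests on the fact that generic conditional laws are automatically regular on average. For $d<t$ put
\[
\gamma=\frac{t-d}{\max(s-d,2)}\in(0,1],\qquad \omega(h)=h^\gamma\{\log(e/h)\}^{\1\{s=d+2\}} ,
\]
so that $\omega(n^{-1/t})$ has the order of $\eps_n$.

\begin{theorem}\label{reg}
Let Assumptions \ref{dim} and \ref{gen} hold with $d<t$. For any version of $(\mu_x)$ and any $v\in\R^d$ with $|v|\le h\le1$,
\[
\E\int W_1(\mu_{x+v},\mu_x)\,P_X(dx)\le C\sigma^{-t/2}\,\omega(h)\{\log(e/h)\}^{\1\{\gamma=1\}},
\]
where $C$ depends only on $(d,t,s,K,L)$.
\end{theorem}

When $t=s$, each dimension of the fiber contributes half a derivative, up to one full derivative.

\section{Implementation}\label{impl}

Given $\hat h$, a draw from \eqref{kern} takes one pass through the sample. One may instead train a neural network on \eqref{obj}, in which case the objective will not be exactly zero. The guarantee is preserved if the input is also jittered at sampling time.

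\begin{theorem}\label{net}
Let Assumptions \ref{dim} and \ref{gen} hold with $d<t$, and let $h=n^{-1/t}$. Let $\hat G$ be any data-dependent generator with values in $\B$. Let $\bar\kappa_x$ be the law of $\hat G(\eta,x+h\zeta)$, where $\zeta\sim N(0,I_d)$ is independent of $\eta$. Then
\[
\E\,\cL(\bar\kappa)\le C\sigma^{-t/2}\eps_n+Cn^{1/t}\,\E\,\delta_h(\hat G),
\]
where $C$ depends only on $(d,t,s,K,L)$.
\end{theorem}

Hence every generator with training loss at most $n^{-1/t}\eps_n$ attains the minimax rate, whatever its architecture or Lipschitz constant.

\section{Discussion}\label{disc}

For a generic predictor, the difficulty of learning a conditional distribution is determined by the position of $d$ relative to the local dimensions of the data. Well below them, the fibers are large enough to average out roughness. Well above them, the predictor nearly identifies the data point. When the dimensions coincide, neither effect is available.

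The results do not cover a prescribed predictor with $\sigma=0$, such as a fixed image mask, and the example in the introduction shows that they cannot. We have not optimized the power of $\sigma$, and the lower bound is proved only for linear $F$. We also do not analyze the cost of computing $\hat h$ or of minimizing \eqref{obj} over networks.

\begin{appendices}

\section{An overview of the error analysis}

Throughout, $c$ and $C$ are positive constants depending only on $(d,t,s,K,L)$, and $a\asymp b$ means $cb\le a\le Cb$. The norm $\|\cdot\|$ is useful because it dominates the conditional error even when the two laws have different marginals.

\begin{lemma}\label{norm}
Let $\kappa$ be a kernel from $\R^d$ to $\B$, and let $P'(dx,dz)=P'_X(dx)\kappa_x(dz)$ for any probability measure $P'_X$. Then $\cL(\kappa)\le\|P-P'\|$. Moreover, $\|\Lambda*\tau\|\le|\tau|(\R^d)\,\|\Lambda\|$ for every finite signed measure $\tau$ on $\R^d$.
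\end{lemma}

\begin{proof}
Let $(g_k)$ be uniformly dense among the $1$-Lipschitz functions on $\B$, and fix $\epsilon>0$. By Kantorovich duality there is a first index $k(x)$ with $\int g_{k(x)}\,d(\mu_x-\kappa_x)\ge W_1(\mu_x,\kappa_x)-\epsilon$. The function
\[
f(x,z)=g_{k(x)}(z)-\int g_{k(x)}\,d\kappa_x
\]
belongs to $\cF$. It satisfies $\int f\,dP'=0$ and $\int f\,dP\ge\cL(\kappa)-\epsilon$. The second claim holds because $\cF$ is invariant under change of sign and under translation in $x$.
\end{proof}

Put $b(h)=\|P-P*\phi_h\|$. The lemma gives
\begin{equation}\label{decomp}
\cL(\hat\kappa_h)\le\|\hat P_h-P\|\le b(h)+\|(P_n-P)*\phi_h\| .
\end{equation}
For $d<t$ the main task is to bound the bias $b(h)$ without smoothness. We split $P$ into frequency bands in $x$, and split the test function into spatial scales in $z$. At frequency $1/R$, averaging over $A$ decorrelates points of $S$ that are more than $R/\sigma$ apart. That band then behaves like the sampling error of $R^{-t}$ independent points. Bias and stochastic error thus obey the same bound, and they balance at $h=n^{-1/t}$.

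For $d>s$ the law $P_X$ is singular and \eqref{decomp} is of no use. We bound directly the probability that a distant data point has the nearest predictor.

For the lower bounds we divide the mass among more than $n$ cells and hide a random shift in each. When $d<t$, the unseen shifts make the weights within each fiber fluctuate. When $d\ge s$, they make it impossible to tell which of several overlapping sheets produced a given predictor value.

\section{Supporting lemmas and proofs}

\subsection{Bounding the error terms when $d<t$}

In this subsection $d<t$. We use only the upper bound in Assumption \ref{dim} and the existence of $r$-nets of $S$ with at most $Cr^{-s}$ points. The latter follows from the covering condition. It also follows from the lower bound in Assumption \ref{dim}, since the balls of radius $r/3$ around an $r$-separated set are disjoint.

\begin{lemma}\label{chain}
Let $\Lambda(dx,dz)=\Lambda_x(dz)\,dx$ be a random signed measure on $\R^d\times S$ with total variation at most $C$. Let $0<R\le1$ and $a\ge1$. Suppose that
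\begin{equation}\label{cell}
\E\int|\Lambda_x(Q)|\,dx\le Ca\{r^dR^{t-d}\mu(Q)\}^{1/2}
\end{equation}
whenever $R\le r\le1$, $z_Q\in S$ and $Q\subseteq S\cap B(z_Q,2r)$ is Borel. Then $\E\|\Lambda\|\le Ca\,\omega(R)$.
\end{lemma}

\begin{proof}
Let $J\ge0$ be the largest integer with $2^{-J}\ge R^\gamma$, and note that $R^\gamma\ge R$. For $0\le j\le J$ let $S_j$ be a $2^{-j}$-net of $S$ with at most $C2^{js}$ points. Let $\pi_Jz$ be the point of $S_J$ nearest to $z$. Recursively, let $\pi_{j-1}z$ be the point of $S_{j-1}$ nearest to $\pi_jz$. Ties are broken by a fixed order. Then $|z-\pi_jz|\le2^{1-j}$. For $f\in\cF$,
\[
f(x,z)=f(x,\pi_0z)+\sum_{j=1}^J\{f(x,\pi_jz)-f(x,\pi_{j-1}z)\}+\{f(x,z)-f(x,\pi_Jz)\}.
\]
The term of index $j\in\{0,\ldots,J\}$ is bounded by $2^{1-j}$ and depends on $z$ only through $\pi_jz$. The last term is bounded by $2^{-J}$. Hence
\[
\|\Lambda\|\le C2^{-J}+\sum_{j=0}^J2^{1-j}\sum_Q\int|\Lambda_x(Q)|\,dx ,
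\]
where $Q$ runs over the level sets of $\pi_j$. By Cauchy--Schwarz, $\sum_Q\mu(Q)^{1/2}\le C2^{js/2}$. Therefore
\[
\E\|\Lambda\|\le CR^\gamma+CaR^{(t-d)/2}\sum_{j=0}^J2^{j(s-d-2)/2}.
\]
The sum is bounded if $s-d<2$. It is at most $C\log(e/R)$ if $s-d=2$, and at most $CR^{\gamma-(t-d)/2}$ if $s-d>2$.
\end{proof}

Fix an even real Schwartz function $\chi$ on $\R^d$ whose Fourier transform equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $\chi_R=R^{-d}\chi(\cdot/R)$. Let $\psi_1=\chi$, and let $\psi_R=\chi_R-\chi_{2R}$ for $R=1/2,1/4,\ldots$. Sums over $R$ run over $1,1/2,1/4,\ldots$. The transform $\hat\psi_R$ vanishes for $|\xi|\ge2/R$, and also for $|\xi|\le1/(2R)$ when $R<1$. It satisfies $|\partial^\alpha\hat\psi_R|\le CR^{|\alpha|}$ for $|\alpha|\le d$.

\begin{lemma}\label{local}
The measure $\Lambda=P*\psi_R$ satisfies \eqref{cell} with $a=\sigma^{-t/2}$.
\end{lemma}

\begin{proof}
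For $z\in Q$ let $U(z)=T(z)-T(z_Q)$. The vector $U(z)/r$ is Gaussian in $\R^d$, with mean of norm at most $2L$ and covariance at most $4I_d$. Its moments are therefore bounded independently of $D$. Up to a translation, $x\mapsto\Lambda_x(Q)$ is the function
\[
g(x)=\int_Q\psi_R(x-U(z))\,\mu(dz).
\]
By Cauchy--Schwarz and Plancherel's theorem,
\begin{equation}\label{weight}
\|g\|_1^2\le Cr^d\int(1+|x|/r)^{2d}g(x)^2\,dx\le Cr^d\sum_{|\alpha|\le d}r^{-2|\alpha|}\|\partial^\alpha\hat g\|_2^2 .
\end{equation}
Define
\[
H_\beta(\xi)=\int_Q\{U(z)/r\}^\beta e^{-i\xi\cdot U(z)}\,\mu(dz),
\]
so that $\hat g=\hat\psi_RH_0$. Since $R\le r$, the Leibniz rule gives
\begin{equation}\label{leib}
\|g\|_1^2\le Cr^d\sum_{|\beta|\le d}\int_{\operatorname{supp}\hat\psi_R}|H_\beta(\xi)|^2\,d\xi .
\end{equation}

Expand $|H_\beta(\xi)|^2$ as a double integral over $z,z'\in Q$. Apart from a deterministic factor of modulus one, the integrand is $\Phi(A)e^{-i\langle A,\Xi\rangle}$, where
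\[
\Phi(A)=\{U(z)/r\}^\beta\{U(z')/r\}^\beta,\qquad \Xi=\sigma\,\xi(z-z')^\top .
\]
Here $\Phi$ is a polynomial in the entries of $A$, and $\Xi$ has Frobenius norm $y=\sigma|\xi||z-z'|$. Completing the square in the Gaussian integral yields
\[
\E\{\Phi(A)e^{-i\langle A,\Xi\rangle}\}=e^{-y^2/2}\,\E\,\Phi(A-i\Xi).
\]
Replacing $A$ by $A-i\Xi$ changes each of $U(z)/r$ and $U(z')/r$ by a vector of norm at most $2y$. The last display is thus bounded in modulus by $C(1+y)^{2d}e^{-y^2/2}\le Ce^{-y^2/4}$. On the support of $\hat\psi_R$ this is at most
\[
C\exp\{-\sigma^2|z-z'|^2/(16R^2)\}.
\]
For $R<1$ this follows from $|\xi|\ge1/(2R)$, and for $R=1$ from $|z-z'|\le2$.

The bound $\mu(B(z,u))\le Ku^t$ holds for all $u>0$. Summing over dyadic annuli, the integral of the last display with respect to $\mu(dz')$ is at most $C(R/\sigma)^t$. Hence $\E|H_\beta(\xi)|^2\le C(R/\sigma)^t\mu(Q)$. The support of $\hat\psi_R$ has volume at most $CR^{-d}$, so \eqref{leib} gives $\E\|g\|_1^2\le C\sigma^{-t}r^dR^{t-d}\mu(Q)$.
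\end{proof}

\begin{lemma}\label{bands}
Almost surely $P_X$ has a density $p$, and
\begin{equation}\label{band}
\E\|p*\psi_R\|_1\le C\sigma^{-t/2}R^{(t-d)/2},\qquad \E\|P*\psi_R\|\le C\sigma^{-t/2}\omega(R).
\end{equation}
For every finite signed measure $\tau$ on $\R^d$,
\begin{equation}\label{lp}
\|P*\tau\|\le\sum_R\|\chi_{R/2}*\tau\|_1\,\|P*\psi_R\| .
\end{equation}
The same inequality holds for $p$ and the $L^1$ norm.
\end{lemma}

\begin{proof}
Lemma \ref{local} with $Q=S$ and $r=1$ gives the first bound for $P_X*\psi_R$. These bounds are summable, and $\sum_{R'\ge R}\psi_{R'}=\chi_R$. Hence $P_X*\chi_R$ converges almost surely in $L^1$ as $R\to0$. Its weak limit is $P_X$, which therefore has a density. The second bound follows from Lemmas \ref{chain} and \ref{local}.

Let $f\in\cF$. For each $z$, $f(\cdot,z)*\chi_R\to f(\cdot,z)$ almost everywhere. These functions are uniformly bounded and uniformly Lipschitz in $z$, so one null set of $x$ serves for all $z$. The total variation of $P*\tau$ does not charge that set. By dominated convergence,
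\[
\int f\,d(P*\tau)=\sum_R\int f\,d(P*\tau*\psi_R).
\]
Now use $\psi_R=\psi_R*\chi_{R/2}$ and Lemma \ref{norm}. For $p$, use $p=\sum_Rp*\psi_R$ in $L^1$.
\end{proof}

\begin{lemma}\label{bv}
If $n^{-1/t}\le h\le1$, then
\[
\E\,b(h)\le C\sigma^{-t/2}\omega(h),\qquad \E\|(P_n-P)*\phi_h\|\le2\,\E\|P_n^e*\phi_h\|\le C\omega(h).
\]
\end{lemma}

\begin{proof}
Since $\phi_h$ is symmetric, Taylor's formula gives $\|\chi_{R/2}-\chi_{R/2}*\phi_h\|_1\le C\min(1,h^2/R^2)$. By Lemma \ref{bands} and $0<\gamma\le1$,
\[
\E\,b(h)\le C\sigma^{-t/2}\sum_R\min(1,h^2/R^2)\,\omega(R)\le C\sigma^{-t/2}\omega(h).
\]
The middle inequality of the lemma is symmetrization, conditionally on $A$. For the last one let $\Lambda=P_n^e*\phi_h$, and let $Q$, $r$ be as in Lemma \ref{chain} with $R=h$. Then
\[
\E\{\Lambda_x(Q)^2\mid A\}=\frac1n\int_Q\phi_h(x-T(z))^2\,\mu(dz).
\]
Since $h\le r$,
\[
\int(1+|x-T(z_Q)|/r)^{2d}\phi_h(x-T(z))^2\,dx\le Ch^{-d}(1+|U(z)|/r)^{2d}.
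\]
The first inequality in \eqref{weight} now gives
\[
\E\int|\Lambda_x(Q)|\,dx\le C\Big\{\frac{r^d\mu(Q)}{nh^d}\Big\}^{1/2}\le C\{r^dh^{t-d}\mu(Q)\}^{1/2},
\]
and Lemma \ref{chain} applies with $a=1$.
\end{proof}

\subsection{Bounding the error when $d>s$}

\begin{lemma}\label{nn}
If $d>s$, then $\E\,\cL(\hat\kappa_0)\le C\sigma^{-d}\eps_n$.
\end{lemma}

\begin{proof}
Let $(X_0,Z_0)$ be a new observation, and let $I$ be the index chosen by $\hat\kappa_0$ at $X_0$. Since $W_1(\delta_z,\mu_x)=\int|z-z'|\,\mu_x(dz')$, we have $\E\,\cL(\hat\kappa_0)=\E|Z_I-Z_0|$.

Fix $i\ge1$ and condition on $Z_0,\ldots,Z_n$. Let $Z_{i'}$ be nearest to $Z_0$ among the sample points with index other than $i$. Put $u=|Z_i-Z_0|$ and $\rho=|Z_{i'}-Z_0|$. We claim that, for $u>0$,
\begin{equation}\label{conf}
\Pr(I=i\mid Z_0,\ldots,Z_n)\le C\{\rho/(\sigma u)\}^d .
\end{equation}
We may assume $\rho\le u/2$. Write $Z_{i'}-Z_0=\theta(Z_i-Z_0)+w$ with $w$ orthogonal to $Z_i-Z_0$. Then $|\theta|\le\rho/u\le1/2$ and $|w|\le\rho$. With $W=X_i-X_0$, we have $X_{i'}-X_0=\theta W+W'$, where
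\[
W'=F(Z_{i'})-F(Z_0)-\theta\{F(Z_i)-F(Z_0)\}+\sigma Aw .
\]
By orthogonality $W'$ is independent of $W$, and $\E|W'|^d\le C\rho^d$. If $I=i$, then $|W|\le|\theta W+W'|$, so $|W|\le2|W'|$. The density of $W$ is at most $(\sigma u)^{-d}$, which proves \eqref{conf}.

Given $Z_0$, the distance $\rho$ is independent of $Z_i$. It is at most $2$, and $\Pr(\rho>r\mid Z_0)\le\exp\{-(n-1)r^s/K\}$ for $r\le1$. Hence $\E(\rho^d\mid Z_0)\le Cn^{-d/s}$. Put $\beta=n^{1-d/s}$ and $u_*=\beta^{1/(d-t)}$. Summing over $i$, and then over dyadic annuli,
\begin{align*}
\E|Z_I-Z_0|&\le u_*+C\sigma^{-d}\beta\,\E\big[|Z_1-Z_0|^{1-d}\1\{|Z_1-Z_0|>u_*\}\big]\\
&\le u_*+C\sigma^{-d}\beta\sum_{j\ge0:\ 2^{-j}\ge u_*/2}2^{j(d-t-1)} .
\end{align*}
Up to the factor $C\sigma^{-d}$, this is at most $u_*$, $\beta\log n$ or $\beta$, according as $d-t>1$, $d-t=1$ or $d-t<1$.
\end{proof}

\subsection{Proofs of the upper bounds}

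\begin{proof}[Proof of Theorem \ref{upper}]
The loss is at most $2$, which settles the case $t\le d\le s$. If $d>s$, then
\[
\Pr(\hat h\ne0)\le n\exp\{-(n-1)n^{-s/d}/K\}\le C\eps_n ,
\]
and Lemma \ref{nn} applies.

Let $d<t$. If $\hat h=0$, then $Z_1$ has a neighbor within $n^{-1/d}$. This has probability at most $Kn^{1-t/d}\le C\eps_n$. It remains to bound the loss at the minimizer $h_1$ of $\crit$.

Given $A$, the variable $\|(P_n-P)*\phi_h\|-2\|P_n^e*\phi_h\|$ has nonpositive mean. It changes by at most $12/n$ when one pair $(Z_i,e_i)$ is changed. By McDiarmid's inequality it exceeds $12\sqrt{(\log n)/n}$ with probability at most $n^{-2}$. So, with probability at least $1-1/n$,
\[
\|(P_n-P)*\phi_h\|\le\pen(h)\qquad\text{for all }h\in\cH .
\]
On this event, Lemma \ref{norm} gives $\|\hat P_{h'}*\phi_h-\hat P_{h'}\|\le b(h)+2\pen(h')$ for all $h,h'\in\cH$. In particular $\crit(h)\le b(h)+\pen(h)$. Since $\hat P_{h_1}*\phi_h=\hat P_h*\phi_{h_1}$,
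\begin{align*}
\|\hat P_{h_1}-P\|&\le\|\hat P_{h_1}-\hat P_{h_1}*\phi_h\|+\|\hat P_h*\phi_{h_1}-\hat P_h\|+\|\hat P_h-P\|\\
&\le\{b(h)+2\pen(h_1)\}+\{\crit(h_1)-\pen(h_1)+2\pen(h)\}\\
&\qquad+\{b(h)+\pen(h)\}\\
&\le5\{b(h)+\pen(h)\}.
\end{align*}
Choose $h\in\cH$ with $n^{-1/t}\le h<2n^{-1/t}$, and apply \eqref{decomp} and Lemma \ref{bv}. The remaining terms $1/n$ and $\sqrt{(\log n)/n}$ are at most $C\eps_n$, because $\gamma/t<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reg}]
The law $P*\delta_{-v}$ of $(X-v,Z)$ has kernel $x\mapsto\mu_{x+v}$. By Lemma \ref{norm} and \eqref{lp}, the integral in the theorem is at most
\[
\|P-P*\delta_{-v}\|\le C\sum_R\min(1,h/R)\,\|P*\psi_R\| .
\]
Take expectations and use \eqref{band}. The resulting sum is dominated by $R\asymp h$ unless $\gamma=1$. In that case each of the at most $C\log(e/h)$ scales $R\ge h$ contributes at most $C\sigma^{-t/2}\omega(h)$.
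\end{proof}

\begin{proof}[Proof of Theorem \ref{net}]
Let $\kappa$ be the kernel of $\hat G$ and $\hat p$ the density of $\tilde X$. Write $p\kappa$ for the measure $p(x)\,dx\,\kappa_x(dz)$. By Lemma \ref{norm}, $\cL(\bar\kappa)\le\|p\bar\kappa-P\|\le\mathcal E_1+\mathcal E_2+\mathcal E_3+\mathcal E_4$, where
\begin{align*}
\mathcal E_1&=\|p\bar\kappa-(p\kappa)*\phi_h\|\le2\int\|p-p(\cdot+v)\|_1\,\phi_h(v)\,dv,\\
\mathcal E_2&=\|(p\kappa-\hat p\kappa)*\phi_h\|\le2\|p-\hat p\|_1\le\|\hat P_h-P\|,\\
\mathcal E_3&=\|(\hat p\kappa-\hat P_h)*\phi_h\|\le C\delta_h(\hat G)/h,\\
\mathcal E_4&=\|\hat P_h*\phi_h-P\|\le\|\hat P_h-P\|+b(h).
\end{align*}
The bound on $\mathcal E_3$ holds because $f*\phi_h$ is $(C/h)$-Lipschitz in $(x,z)$ for every $f\in\cF$. The terms $\mathcal E_2$ and $\mathcal E_4$ are handled by \eqref{decomp} and Lemma \ref{bv}. Finally, Lemma \ref{bands} gives
\[
\E\,\mathcal E_1\le C\sigma^{-t/2}\sum_R\min(1,h/R)R^{(t-d)/2}\le C\sigma^{-t/2}\omega(h).
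\]
For $\gamma<1$ the last step follows from $(t-d)/2\ge\gamma$. For $\gamma=1$ we have $t=s\ge d+2$, and the sum has order $h$ if $s>d+2$ and $h\log(e/h)$ if $s=d+2$.
\end{proof}

\subsection{Proof of the lower bound}

We prove Theorem \ref{lower} by bounding the Bayes risk under priors that do not depend on $A$. The minimax risk is nonincreasing in $n$, so we may take $n$ large. We condition on any internal randomness of the estimator $\tilde\kappa$.

\medskip\noindent\textbf{A family of Cantor sets.}
Call a probability measure $a$-regular if balls of radius $r\le1$ centered on its support have mass $\asymp r^a$. For $a>0$ put $k=\lceil2a\rceil$ and $N_j=2^{\lceil2aj\rceil}$, so that $4^{aj}\le N_j\le2\cdot4^{aj}$. Start from $\cC_0=\{[0,1]^k\}$. Obtain $\cC_j$ by keeping, in each cube of $\cC_{j-1}$, exactly $N_j/N_{j-1}\le2^k$ of its corner cubes of side $4^{-j}$. If the cubes containing $v$ and $v'$ first differ at level $j$, then
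\begin{equation}\label{sep}
2\cdot4^{-j}\le|v-v'|\le4\sqrt k\cdot4^{-j}.
\end{equation}
The measure $\nu_a$ that gives mass $1/N_j$ to each cube of $\cC_j$ is therefore $a$-regular.

\medskip\noindent\textbf{Reduction of the predictor.}
Our measures live in $\R^d\times\R^k\subseteq\R^D$, with coordinates $(w,v)$. Their supports lie in a ball of radius depending only on $(d,k)$. Rescaling into $\B$ changes the loss and $K_0$ by constant factors, so we omit it.

On this subspace $T(w,v)=T_1w+T_2v$. The matrix $(T_1,T_2)$ has a density that is bounded below on bounded sets. So, with probability bounded below in terms of $(d,k,L,\sigma)$, the matrix $T_1$ is invertible and $\Theta=T_1^{-1}T_2$ has operator norm at most $1/(24\sqrt k)$. Fix such an $A$. An invertible change of the predictor does not affect the problem, so we may assume that
\[
X=w+\Theta v .
\]
It suffices to bound the Bayes risk below by $c\,\eps_n$, uniformly in $\Theta$.

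In both constructions below, $\mu$ is an equal mixture over $M$ cells. Each cell $e$ carries a small copy of a fixed measure $\nu$, translated by an independent random vector $U_e$. An observation is generated by choosing a cell and drawing from $\nu$. Let $\cG$ be the $\sigma$-field generated by these choices and draws, by the shifts of the visited cells, and by all prior variables other than the $U_e$. Then $\tilde\kappa$ is $\cG$-measurable. Given $\cG$, the shifts of the unvisited cells are independent and keep their prior laws.

\medskip\noindent\textbf{The case $d<t$.}
\emph{Construction.} Take $a=s-d$ and $\ell=4^{-J}$. The cells are the products of a grid cube of side $\ell$ in $[0,1]^d$ with a cube of $\cC_J$. Their number is $M=\ell^{-d}N_J\asymp\ell^{-s}$. Choose the least $J$ with $M\ge2n$. Put
\[
\rho=\ell^{s/t}/8\le\ell/8,\qquad m=M\rho^d\asymp n^{1-d/t}.
\]
Let $\nu$ be the product of the uniform law on $[0,1]^d$ with $\nu_a$. It is $s$-regular. In the cell $e$ with lower corner $z_e$, place the image of $\nu$ under $z\mapsto z_e+(U_e,0)+\rho z$, where $U_e$ is uniform on $[0,\ell/2]^d$.

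A ball of radius $r$ centered on the support has mass of order $r^s$ for $\ell\le r\le1$, of order $1/M$ for $\rho\le r\le\ell$, and of order $(r/\rho)^s/M$ for $r\le\rho$. Since $1/M\asymp\ell^s\asymp\rho^t$, every realization satisfies Assumption \ref{dim} with a constant $K_0(d,t,s)$.

Let $p_e$ be the contribution of cell $e$ to the density $p$ of $X$. It has integral $1/M$ and is at most $1/m$. It is supported in a cube of side $2\rho$ and vanishes outside $[-1,2]^d$. Under the prior, $\E p_e\le(2/\ell)^d/M$. Hence
\begin{equation}\label{varlow}
\int\Var p_e(x)\,dx\ge M^{-2}\{(2\rho)^{-d}-(2/\ell)^d\}\ge\frac{c}{Mm}.
\end{equation}
For $Q\in\cC_j$ with $j\le J$, let $p_Q$ be the sum of $p_e$ over the cells in $\R^d\times Q$. Then $\mu_x(\R^d\times Q)=p_Q(x)/p(x)$.

\emph{Decomposition of the loss.} Map the $v$-coordinate of a draw from $\tilde\kappa_x$ to a nearest point of the union of the cubes in $\cC_J$. This at most doubles its distance to any point of that union. Let $\alpha_Q(x)$ be the probability that the image lies in $Q$, so that $\sum_{Q\in\cC_j}\alpha_Q(x)=1$. By \eqref{sep}, two points $v,v'$ of the union satisfy
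\[
|v-v'|\ge\sum_{j=1}^J4^{-j}\,\1\{v,v'\text{ lie in different cubes of }\cC_j\}.
\]
Applying this to any coupling of $\tilde\kappa_x$ and $\mu_x$ gives
\begin{equation}\label{tree}
\cL(\tilde\kappa)\ge\frac14\sum_{j=1}^J4^{-j}\sum_{Q\in\cC_j}\int|\alpha_Q(x)p(x)-p_Q(x)|\,dx .
\end{equation}

\emph{Contribution of one level.} Fix $j\ge1$ such that $r=4^{-j}$ satisfies $mr^a\ge1$. Since $m=N_J(\rho/\ell)^d\le\ell^{-a}$, we have $j\le J$. Work conditionally on $\cG$, fix $x$, and put $V=p_Q(x)-\E p_Q(x)$ and $v_Q(x)=\E V^2$.

For each cube of $\cC_J$, at most $C$ of the cells over it can have $p_e(x)\ne0$. The prior mean of $p_Q(x)$ is thus at most $C(N_J/N_j)\ell^{-d}/M\le Cr^a$. The variable $V$ is a sum of independent centered terms bounded by $1/m$, one for each unvisited cell. Therefore
\[
v_Q(x)\le Cr^a/m,\qquad \E V^4\le3v_Q(x)^2+m^{-2}v_Q(x)\le C(r^a/m)\,v_Q(x).
\]
H\"older's inequality $(\E V^2)^3\le(\E|V|)^2\,\E V^4$ yields $\E|V|\ge c(m/r^a)^{1/2}v_Q(x)$. Now
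\[
p_Q-\alpha_Qp=(1-\alpha_Q)p_Q-\alpha_Q(p-p_Q),
\]
and $p-p_Q$ is independent of $p_Q$. Also $\E|V-y|\ge\E|V|/2$ for every real $y$. It follows that
\begin{align*}
\sum_{Q\in\cC_j}\E|\alpha_Qp-p_Q|(x)&\ge c(m/r^a)^{1/2}\sum_Q\{1-\alpha_Q(x)\}v_Q(x)\\
&\ge c(m/r^a)^{1/2}\Big\{\sum_Qv_Q(x)-Cr^a/m\Big\}.
\end{align*}
Integrate over $[-1,2]^d$. At least $M/2$ cells are unvisited, so \eqref{varlow} gives $\int\sum_Qv_Q\ge c/m$. If $r\le r_0$ for a small constant $r_0$, the integral is therefore at least $c(mr^a)^{-1/2}$. By \eqref{tree},
\[
\E\,\cL(\tilde\kappa)\ge c\,m^{-1/2}\sum_{j:\ m^{-1/a}\le4^{-j}\le r_0}4^{j(a/2-1)} .
\]
The right side has order $m^{-1/a}$ if $a>2$, $m^{-1/2}\log m$ if $a=2$, and $m^{-1/2}$ if $a<2$. In each case this is $\eps_n$.

\medskip\noindent\textbf{The cases $d>s$ and $t\le d\le s$.}
If $t\le d\le s$, then $\cM(d,d,K)\subseteq\cM(t,s,K)$. So it suffices to treat $d>s$ and $d=s=t$.

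\emph{Construction.} Let $\ell=4^{-J'}$ and $u=4^{-J}$, with $1\le J\le J'$ chosen as follows. If $d>s$, take $a=t$ and $J=\lceil J'(d-s)/(d-t)\rceil$, so that $u^{d-t}\asymp\ell^{d-s}$. If $d=s=t$, take $a=1/2$ and $J=1$. Put $N=N_J$, which equals $2$ in the second case. In both cases
\[
M:=N(u/\ell)^d\asymp\ell^{-s}.
\]
Choose the least $J'$ with $M\ge4n$.

Attach to each cube $Q$ of levels $1,\ldots,J$ an independent vector $W_Q$, uniform on $[-1,1]^d$. Number the cubes of $\cC_J$ by $i=1,\ldots,N$. Let $v_i$ be the lower corner of the $i$th cube and $Q_j(i)$ its ancestor at level $j$. The $i$th sheet is
\[
(g_i+[0,u]^d)\times\{v_i\},\qquad g_i=\sum_{j=1}^J4^{-j}W_{Q_j(i)} .
\]
Divide each sheet into cells of side $\ell$. Let $\nu$ be the uniform self-similar measure on $[0,1]^d$ generated by the $2^d$ corner cubes of side $2^{-d/s}$. It is $s$-regular, and its support is Lebesgue null if $s<d$. In each cell $e$ place a copy of $\nu$, scaled by $\ell/4$ and shifted from the lower corner by $U_e$, which is uniform on $[0,3\ell/4]^d$.

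Write $j(i,i')$ for the first level at which the ancestors of $i$ and $i'$ differ. By \eqref{sep}, points of these two sheets are at distance of order $4^{-j(i,i')}$. A ball of radius $r$ centered on the support thus has mass of order $r^t$ for $u\le r\le1$, of order $u^{t-d}r^d$ for $\ell\le r\le u$, and of order $r^s$ for $r\le\ell$. In the middle range $cr^s\le u^{t-d}r^d\le r^t$. So Assumption \ref{dim} again holds with a constant $K_0(d,t,s)$.

\emph{Reduction to overlaps.} The predictor maps sheet $i$ by a translation onto $y_i+[0,u]^d$, where $y_i=g_i+\Theta v_i$. Let $m(x)$ be the number of these $N$ cubes that contain $x$. Let $\Gamma\subseteq[0,u]^d$ be the union of the central cubes of side $\ell/2$ of the cells. Its volume is $(u/2)^d$. Let $E_i$ be the part of $y_i+\Gamma$ that belongs to unvisited cells.

Let $\lambda_i$ be the contribution of sheet $i$ to $P_X$. On $E_i$, the measure $\E(\lambda_i\mid\cG)$ has density at least $(M\ell^d)^{-1}=(Nu^d)^{-1}$. Let $O_i$ be the complement of the union of the supports of the $\lambda_{i'}$, $i'\ne i$. Given $\cG$, it is independent of $\lambda_i$. For $\lambda_i$-almost every $x\in O_i$, the law $\mu_x$ is carried by sheet $i$, and so
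\[
W_1(\tilde\kappa_x,\mu_x)\ge\Delta_i(x):=\int|v-v_i|\,\tilde\kappa_x(dz),
\]
where $v$ is the $v$-coordinate of $z$. Consequently
\[
\E\{\cL(\tilde\kappa)\mid\cG\}\ge\frac1{Nu^d}\sum_i\int_{E_i}\Pr(x\in O_i\mid\cG)\,\Delta_i(x)\,dx .
\]
If $s<d$, the probability equals $1$ for almost every $x$, because the supports are null. If $s=d$, there are two sheets, and the probability is at least $1-3^{-d}$ for $x\in E_1\cap E_2$. Since $\Delta_i+\Delta_{i'}\ge|v_i-v_{i'}|$, in both cases
\begin{equation}\label{pairs}
\E\,\cL(\tilde\kappa)\ge\frac{c}{Nu^d}\sum_{i\ne i'}|v_i-v_{i'}|\int\E\frac{\1\{x\in E_i\cap E_{i'}\}}{m(x)}\,dx ,
\end{equation}
with the convention $0/0=0$.

\emph{The multiplicity.} Fix $i\ne i'$ and $x$. Condition on the labels of the visited cells and on the vectors $W_Q$ of all ancestors of $i$ and $i'$. This determines $E_i$ and $E_{i'}$. Any other sheet has a first ancestor, say at level $l$, that is shared with neither $i$ nor $i'$. Its image contains $x$ with conditional probability at most $(4^lu)^d$. At most $2N/N_{l-1}$ sheets have a given value of $l$. For $d>s$, the conditional mean of $m(x)$ is therefore at most
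\[
2+C\sum_{l=1}^J4^{-(d-t)(J-l)}\le C .
\]
For $d=s$ we have $m(x)\le2$. By Jensen's inequality, the denominator in \eqref{pairs} can be removed at the cost of a constant factor.

\emph{The overlap.} Let $j=j(i,i')$. Then $4^j(y_i-y_{i'})$ is the sum of $W_{Q_j(i)}-W_{Q_j(i')}$ and an independent vector of maximum norm at most $2/3+1/6$. The first summand has a density that is bounded below on $[-11/6,11/6]^d$. Since $u\le4^{-j}$, the density of $y_i-y_{i'}$ is at least $c4^{jd}$ on $[-u,u]^d$. The expected volume of $(y_i+\Gamma)\cap(y_{i'}+\Gamma)$ is thus at least $c4^{jd}u^{2d}$.

The labels of the visited cells are independent of the $W_Q$. Two given cells are both unvisited with probability at least $1-2n/M\ge1/2$. Hence
\[
\int\Pr(x\in E_i\cap E_{i'})\,dx\ge c\,4^{jd}u^{2d}.
\]

\emph{Summation.} The number of ordered pairs with $j(i,i')=j$ is $N^2(N_{j-1}^{-1}-N_j^{-1})$. This is at least $N^2/N_j$ whenever $N_j>N_{j-1}$. By \eqref{sep} and \eqref{pairs},
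\[
\E\,\cL(\tilde\kappa)\ge c\,Nu^d\sum_{j\le J:\ N_j>N_{j-1}}\frac{4^{j(d-1)}}{N_j}.
\]
For $d=s=t$ the right side is a positive constant. For $d>s$, the inequality $N_j>N_{j-1}$ holds at $j=1$ and at least once in every $\lceil1/(2t)\rceil$ consecutive levels. The right side is then at least
\[
c\,u^{d-t}\sum_{j=1}^J4^{j(d-t-1)} .
\]
This has order $u$ if $d-t>1$, $u\log(1/u)$ if $d-t=1$, and $u^{d-t}$ if $d-t<1$. Since $u^{d-t}\asymp n^{1-d/s}$, it has the order of $\eps_n$ in each case. Theorem \ref{lower} follows. \qed

\end{appendices}
\end{document}
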